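\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bbm,natbib,hyperref}
\usepackage[margin=1.15in]{geometry}
\usepackage{microtype}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}[1]{\mathbb{P}\left\{{#1}\right\}}
\newcommand{\One}[1]{{\mathbbm{1}}\left\{{#1}\right\}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\fro}[1]{\|{#1}\|_{\mathrm{F}}}
\newcommand{\ip}[2]{\langle {#1},{#2}\rangle}

\title{Most powerful permutation designs\\ for a Gaussian shift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A permutation test can be made valid for any distribution over permutations. Which distribution should be used? We study this question for linear statistics under a Gaussian shift, with permutations chosen independently of the data and with the level and signal strength in compact ranges. We first find the leading term of the power loss, as that loss tends to zero, for an arbitrary distribution. We then solve the design problem exactly for every sufficiently large number $M$ of permutations. Among all exchangeable ways of choosing them, a one-sided test has the greatest power when the relabelings form a regular simplex, provided the level is below a threshold $\alpha_*\approx 0.356$. The threshold is sharp. For two-sided tests, orthogonal relabelings are optimal. Hadamard matrices realize both designs in balanced two-sample problems of suitable size. In geometric terms, the one-sided result proves the analogue of the weak simplex conjecture for large codes and lists of proportional size below $\alpha_*$.
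\end{abstract}

\section{Introduction}

Let $X=(X_1,\dots,X_n)$ be data, and consider testing the hypothesis that $X$ is exchangeable, using a statistic $T$ whose large values count against it. For a permutation $\sigma\in\Scal_n$, write $x_\sigma=(x_{\sigma(1)},\dots,x_{\sigma(n)})$. \citet{ramdas2023} showed that any distribution $q$ on $\Scal_n$ can be used for this purpose. One draws $\sigma_0\sim q$ independently of $X$ and sets\footnote{We write out the two successive permutations to avoid a convention for composition. This is the construction described in Section 4.2 of their paper.}
\[
X_*=X_{\sigma_0^{-1}},\qquad T_\sigma=T\big((X_*)_\sigma\big),
\]
so that $T_{\sigma_0}=T(X)$. The p-value is
\begin{equation}\label{eq:Pq}
P_q=\sum_{\sigma\in\Scal_n}q(\sigma)\Big(\One{T_\sigma>T(X)}+U\cdot\One{T_\sigma=T(X)}\Big).
\end{equation}
Their definition has $U=1$. We take $U$ to be an independent uniform variable, which makes the level exact. This can only increase power, so our upper bounds on power hold for both versions.

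In practice one can afford only a limited number $M$ of comparisons. The same paper shows that
\begin{equation}\label{eq:PM}
P_M=\frac{1+\sum_{m=1}^M\One{T_{\sigma_m}\ge T(X)}}{1+M}
\end{equation}
is valid whenever $(\sigma_0,\dots,\sigma_M)$ is exchangeable and independent of $X$. We call the law of this tuple a \emph{design}, and write $N=M+1$. Designs include sampling from any $q$, sampling without replacement, and enumerating a subset or a subgroup. The natural levels for \eqref{eq:PM} are $\alpha=k/N$ with $k$ an integer.

Since all these tests are valid, the choice among them is a matter of power. \citet{ramdas2023} left power open, and \citet{koning2024more} asked how the distribution should be selected. \citet{kim2026} recently gave conditions on $q$ under which the limiting local power is that of the $z$-test. Many distributions meet these conditions, and the limit does not distinguish between them.

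We work in the classical model for such comparisons,
\begin{equation}\label{eq:model}
X=\lambda w+\varepsilon,\qquad \varepsilon\sim\Ncal(0,I_n),\quad \lambda>0,
\end{equation}
where $w$ is a known unit vector orthogonal to $\one=(1,\dots,1)$. The statistic is $T(x)=s(\ip{w}{x})$, with $s(y)=y$ in the \emph{one-sided} case and $s(y)=|y|$ in the \emph{two-sided} case. An unknown location and scale would not change the p-values. Taking $w_i=\pm1/\sqrt n$ gives the difference in means in a \emph{balanced two-sample problem}. A general $w$ gives the correlation with a fixed covariate.

\subsection{Contributions}

Theorem~\ref{thm:formula} shows that the power lost by \eqref{eq:Pq}, relative to the $z$-test, is asymptotically proportional to an explicit quadratic functional of $q$. The result is uniform over $n$, $w$ and $q$.

Theorem~\ref{thm:exact} is our main result. For every sufficiently large $M$, it gives the exact maximum of the power of \eqref{eq:PM} over all designs and sample sizes, and identifies every design that attains it. The same design is optimal simultaneously over a compact range of signal strengths and levels, provided that one-sided levels stay below a sharp threshold.

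Exact optimality requires much more precision than Theorem~\ref{thm:formula} provides. The power loss is of order $1/M$, whereas replacing one permutation can change it by order $1/M^2$, and nearby designs differ by arbitrarily little. The tool that resolves these differences is a comparison theorem for Gaussian order statistics, Theorem~\ref{thm:compare}, which allows singular covariance matrices.

\section{The power of an arbitrary distribution}

\subsection{A formula for the power loss}

Each permutation defines a \emph{relabeling} $v_\sigma=w_{\sigma^{-1}}$, a unit vector with $T(x_\sigma)=s(\ip{v_\sigma}{x})$. Let $\xi$ be standard normal, with density $\phi$ and distribution function $\Phi$. Put $p(u)=\PP{s(\xi)>u}$, and define $z$ by $p(z)=\alpha$. The $z$-test has power $\beta_*=\PP{s(\xi+\lambda)>z}$. Set
\[
L(u)=\begin{cases}e^{\lambda u-\lambda^2/2}&\text{(one-sided)},\\ e^{-\lambda^2/2}\cosh(\lambda u)&\text{(two-sided)},\end{cases}
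\qquad\qquad \theta=\frac{L'(z)}{2|p'(z)|}.
\]
For standard normal $\xi,\xi'$ that are jointly Gaussian with correlation $\rho$, let
\[
f(\rho)=\PP{s(\xi)>z,\ s(\xi')>z}-\alpha^2=\sum_{d\ge1}\gamma_d\rho^d .
\]
Here the $\gamma_d\ge0$ are the squared Hermite coefficients of $\One{s(\cdot)>z}$, and $f(1)=\alpha(1-\alpha)$. In the one-sided case, $\gamma_1=\phi(z)^2$ and $\gamma_2=z^2\phi(z)^2/2$. In the two-sided case, the odd coefficients vanish and $\gamma_2=2z^2\phi(z)^2$.

Throughout, $(\alpha,\lambda)$ ranges over a compact subset of $(0,\frac12)\times(0,\infty)$ in the one-sided case, and of $(0,1)\times(0,\infty)$ in the two-sided case. Positive constants $c,C$ and all error terms are uniform over that set.

\begin{theorem}\label{thm:formula}
In model \eqref{eq:model}, let $\beta(q)=\PP{P_q\le\alpha}$ and
\[
V(q)=\sum_{\sigma,\sigma'\in\Scal_n}q(\sigma)q(\sigma')\,f\big(\ip{v_\sigma}{v_{\sigma'}}\big).
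\]
Uniformly over $n$, $w$ and $q$, we have $cV(q)\le\beta_*-\beta(q)\le CV(q)$, and
\[
\beta_*-\beta(q)=(\theta+o(1))\,V(q)\qquad\text{as }V(q)\to0 .
\]
\end{theorem}

In particular, the power at a given level tends to $\beta_*$ if and only if $V(q)\to0$. The proof is in Section~\ref{sec:proof1}. We look first at three special cases.

\paragraph{The uniform distribution.} Take the one-sided balanced two-sample test. The inner product of two independent uniform relabelings has mean zero, variance $1/(n-1)$ and third absolute moment $O(n^{-3/2})$. Hence $V\sim\gamma_2/n$, and the loss is asymptotic to $\lambda\phi(z-\lambda)z^2/(4n)$. This recovers the classical deficiency of $z^2/2$ observations, shared by the $t$-test and the full permutation test \citep{hodges1970,bickel1978}.

\paragraph{Random samples from $q$.} Let $\widehat q$ be the empirical distribution of $N$ independent draws from $q$. Then $\E V(\widehat q)=(1-1/N)V(q)+\alpha(1-\alpha)/N$. Also, $V(\widehat q)$ is the squared norm of an average of bounded i.i.d.\ vectors in a Hilbert space, so $\E V(\widehat q)^2\le C(V(q)+1/N)^2$. Applying Theorem~\ref{thm:formula} conditionally on $\widehat q$ gives
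\begin{equation}\label{eq:mc}
\beta_*-\E\beta(\widehat q)\sim\theta\Big(V(q)+\frac{\alpha(1-\alpha)}N\Big)\qquad\text{as }V(q)\to0,\ N\to\infty .
\end{equation}

\paragraph{Distributions with at most $N$ atoms.} Put $f_0(\rho)=f(\rho)-\gamma_1\rho$, so that
\begin{equation}\label{eq:Vsplit}
V(q)=\gamma_1\Big|\sum_\sigma q(\sigma)v_\sigma\Big|^2+\sum_{\sigma,\sigma'}q(\sigma)q(\sigma')f_0\big(\ip{v_\sigma}{v_{\sigma'}}\big).
\end{equation}
We have $f_0(\rho)\ge\gamma_2\rho^2$ for $\rho\ge0$, and for all $\rho$ in the two-sided case. In the one-sided case, $f'(\rho)$ is the bivariate normal density at $(z,z)$, which gives
\begin{equation}\label{eq:threshold}
\frac{f_0(-r)}{\phi(z)^2}=\int_0^r\Big(1-\frac{e^{-z^2x/(1-x)}}{\sqrt{1-x^2}}\Big)\,dx,\qquad 0<r\le1 .
\end{equation}
The integral is continuous and strictly increasing in $z\ge0$. Let $z_*$ be the least $z\geq 0$ for which it is nonnegative for every $r$, and define
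\[
\alpha_*=1-\Phi(z_*).
\]
The integral is negative at $z=0$. On the other hand, the fraction in the integrand equals $1$ at $x=0$, and is nonincreasing in $x$ if $z^2\ge\max_{0\le x\le 1} x(1-x)/(1+x)=(\sqrt2-1)^2$. Thus $0<z_*\le\sqrt2-1$ and $\frac13<\alpha_*<\frac12$. Numerically, $\alpha_*\approx0.356$. Since $f_0(\rho)\sim\gamma_2\rho^2$ near zero, compactness gives
\begin{equation}\label{eq:tangent}
f_0(\rho)\ge c\rho^2\qquad(-1\le\rho\le1),
\end{equation}
provided that, in the one-sided case, $\alpha$ stays in a compact subset of $(0,\alpha_*)$. Keeping only the diagonal terms in \eqref{eq:Vsplit} then yields $V(q)\ge f_0(1)\sum_\sigma q(\sigma)^2$, and Theorem~\ref{thm:formula} gives the following bound.

\begin{corollary}\label{cor:weights}
Fix $\lambda>0$ and $\alpha\in(0,1)$, with $\alpha<\alpha_*$ in the one-sided case. In model \eqref{eq:model}, uniformly over $n$, $w$ and all $q$ with at most $N$ atoms,
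\[
\beta_*-\beta(q)\ \ge\ (\theta+o(1))\,\frac{\alpha(1-\alpha)-\gamma_1}{N}\qquad\text{as }N\to\infty.
\]
\end{corollary}

By \eqref{eq:Vsplit}, the designs of Section~\ref{sec:exact} attain this bound. Compare it with \eqref{eq:mc} for uniform sampling, when $n$ is much larger than $N$. At the one-sided $5\%$ level, $\gamma_1/(\alpha(1-\alpha))\approx0.22$. So a good design reaches the same power with about $22\%$ fewer permutations, and asymptotically no choice of permutations and weights saves more. For two-sided tests there is no saving.

\subsection{Proof of Theorem~\ref{thm:formula}}\label{sec:proof1}

Under \eqref{eq:model},
\begin{equation}\label{eq:channel}
X_*=\lambda v_{\sigma_0}+G,
\end{equation}
with $G$ standard Gaussian and independent of $\sigma_0$. From here on we use only \eqref{eq:channel}. The theorem therefore holds for any finite family of unit vectors $v_j$ with weights $q_j$.

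Let $Y_j=\ip{v_j}{G}$ and $S(u)=\sum_jq_j\One{s(Y_j)>u}$. Let $\psi_j(x)$ be the rejection probability given $\sigma_0=j$ and $X_*=x$. A change of measure gives
\begin{equation}\label{eq:tilt}
\beta(q)=\E\sum_jq_jL(s(Y_j))\psi_j(G),
\end{equation}
where in the two-sided case we also averaged over $G\mapsto-G$. The test selects the largest values of $s(Y_j)$ up to total weight $\alpha$, so $\sum_jq_j\psi_j(G)\One{s(Y_j)>u}=\min\{S(u),\alpha\}$. The corresponding quantity for the $z$-test is $\min\{p(u),\alpha\}$. Integrating over the range of $s$ and using $\E S(u)=p(u)$, we obtain
\begin{equation}\label{eq:loss}
\beta_*-\beta(q)=\int_{u>z}\E(S(u)-\alpha)_+\,dL(u)+\int_{u<z}\E(\alpha-S(u))_+\,dL(u).
\end{equation}

Write $V=V(q)=\Var S(z)$ and $\Delta(u)=S(u)-p(u)$. The numbers $m_d=\sum_{i,j}q_iq_j\ip{v_i}{v_j}^d$ are nonnegative, satisfy $m_d\le m_2$ for $d\ge2$, and have $\sum_d\gamma_dm_d=V$. Hence $m_d\le CV$ for $d\ge2$, and also for $d=1$ in the one-sided case. Expanding in Hermite polynomials, we get
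\begin{equation}\label{eq:varbound}
\Var\sum_jq_j\,g(Y_j)\le CV\,\Var g(\xi)
\end{equation}
for every square integrable $g$, assumed even in the two-sided case.

Split $\Delta(u)=\Delta_1+\Delta_2$ into Hermite degrees at most $d$ and greater than $d$. Gaussian hypercontractivity gives $\E\Delta_1^4\le9^d(\E\Delta_1^2)^2\le C9^dV^2$. By \eqref{eq:varbound}, $\E\Delta_2^2\le\epsilon_dV$. Here $\epsilon_d\to0$ uniformly in $u$, because the indicators $\One{s(\cdot)>u}$ form a totally bounded set in Gaussian $L^2$. Since $(|\Delta(u)|-a)_+^2\le2\Delta_1^4/a^2+2\Delta_2^2$, it follows that
\begin{equation}\label{eq:ui}
\sup_u\E(|\Delta(u)|-a)_+^2=o(V)\qquad\text{for each fixed }a>0 .
\end{equation}

Fix a small $\eta>0$. For $|u-z|>\eta$, the integrands in \eqref{eq:loss} are at most $\E(|\Delta(u)|-a)_+$ for some $a=a(\eta)>0$. This is $o(V)$ uniformly in $u$, by \eqref{eq:ui} and the inequality $(x-a)_+\le(x-a/2)_+^2/(2a)$. It is also at most $\E\Delta(u)^2/(4a)\le CVp(u)/a$, and $p$ is integrable against $dL$. So this range contributes $o(V)$.

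For $u=z+x$ with $0<x\le\eta$, put $e_x=\Delta(u)-\Delta(z)$, $b=|p'(z)|$ and $r_x=(|e_x|-\sqrt\eta\,bx)_+$. Since $\alpha-p(u)=bx(1+O(\eta))$,
\[
\big(\Delta(z)-(1+2\sqrt\eta)bx\big)_+-r_x\le(S(u)-\alpha)_+\le\big(\Delta(z)-(1-2\sqrt\eta)bx\big)_++r_x .
\]
By \eqref{eq:varbound}, $\E e_x^2\le CVx$, so $\E r_x\le CV/\sqrt\eta$. Now integrate over $x$, using \eqref{eq:ui} and
\[
\int_0^\eta(y-b'x)_+\,dx=\frac{y_+^2-(y-b'\eta)_+^2}{2b'}\qquad(b'>0).
\]
This range contributes $\theta\,\E\Delta(z)_+^2+O(\sqrt\eta\,V)+o(V)$. The range $z-\eta\le u<z$ gives the same expression with $\Delta(z)_-^2$. Letting $V\to0$ and then $\eta\to0$ proves the asymptotic formula.

Finally, \eqref{eq:loss} and the monotonicity of $S$ give, for $0<\eta\le1$,
\[
V\le2\,\E(S(z)-\alpha)_+\le2\,\E(S(z+\eta)-\alpha)_++C\eta\le C(\beta_*-\beta(q))/\eta+C\eta .
\]
Thus the loss is bounded away from zero whenever $V$ is. Together with the asymptotic formula, this proves $cV\le\beta_*-\beta(q)\le CV$.\qed

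\section{The most powerful design}\label{sec:exact}

\subsection{An exact optimum}

Let $\xi_0,\dots,\xi_M$ be independent standard normals, and let $b_{N,k}(\lambda)$ be the probability that $s(\xi_0+\lambda)$ is among the $k$ largest of $s(\xi_0+\lambda),s(\xi_1),\dots,s(\xi_M)$. This is the power of a Monte Carlo test that simulates from the true null distribution.

Call a design a \emph{simplex design} if, almost surely, $\ip{v_{\sigma_i}}{v_{\sigma_j}}=-1/M$ for all $i\ne j$. Call it \emph{orthogonal} if these inner products are almost surely zero.

\begin{theorem}\label{thm:exact}
For each $\delta>0$ there is an $N_0$ such that the following holds in model \eqref{eq:model}, for all $N=M+1\ge N_0$, all $\lambda\in[\delta,1/\delta]$ and all levels $\alpha=k/N$.
\begin{enumerate}
\item[(a)] For the one-sided test with $\delta\le\alpha\le\alpha_*-\delta$, every $n$, $w$ and design satisfy
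\[
\PP{P_M\le\alpha}\le b_{N,k}\big(\lambda\sqrt{1+1/M}\big),
\]
with equality if and only if the design is a simplex design.
\item[(b)] For the two-sided test with $\delta\le\alpha\le1-\delta$, every $n$, $w$ and design satisfy
\[
\PP{P_M\le\alpha}\le b_{N,k}(\lambda),
\]
with equality if and only if the design is orthogonal.
\item[(c)] For the one-sided test with $\alpha_*+\delta\le\alpha\le\frac12-\delta$ and $N$ even, some design for a balanced two-sample problem violates the bound in \textnormal{(a)}.
\end{enumerate}
\end{theorem}

The proof occupies Sections~\ref{sec:proof2} and~\ref{sec:proof3}. First we show how the bounds are attained, and what remains true for other noise distributions.

\paragraph{Designs from Hadamard matrices.} In a balanced two-sample problem, any $N\times n$ sign matrix with zero row sums defines a design: divide the rows by $\sqrt n$, choose a permutation realizing each row, and list these permutations in uniformly random order.

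Let $H$ be a Hadamard matrix of order $N$ whose first column is $\one$, and let $H'$ be $H$ without that column. Distinct rows of $H'$ have inner product $-1$. Hence $[H',-H']$ gives a simplex design with $n=2M$, and $[H,-H]$ gives an orthogonal design with $n=2N$. Repeating columns covers multiples of these sample sizes. For every even $N$, one also obtains a simplex design by taking as columns all sign vectors with sum zero.

\begin{example}
For $N=4$ and $n=6$, the construction gives
\[
\begin{pmatrix}
+&+&+&-&-&-\\
-&+&-&+&-&+\\
+&-&-&-&+&+\\
-&-&+&+&+&-
\end{pmatrix}.
\]
Choose a row at random, and place the first sample in its $+$ positions and the second sample in its $-$ positions. The other three rows are the relabelings used for comparison. Over the four rows, each observation is assigned to each group exactly twice.
\end{example}

Both bounds are also attained for every $N$ if $w$ may be chosen freely. For (a), take $n=N$ and $w$ proportional to $e_1-\one/N$. For (b), take $n=2N$ and $w=(e_1-e_2)/\sqrt2$.

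\paragraph{Other noise distributions.} For a fixed budget, the Gaussian assumption can be removed in the large-sample limit.

\begin{corollary}\label{cor:pitman}
Fix $N,k,\lambda$ as in Theorem~\ref{thm:exact}(a). Consider the one-sided balanced two-sample test, with the $\varepsilon_i$ in \eqref{eq:model} i.i.d.\ from a fixed atomless law with mean $0$ and variance $1$. For any sequence of designs,
\[
\limsup_{n\to\infty}\PP{P_M\le k/N}\le b_{N,k}\big(\lambda\sqrt{1+1/M}\big).
\]
Along any sequence of simplex designs, the power converges to this bound.
\end{corollary}

\begin{proof}
It suffices to treat deterministic relabelings $v_0,\dots,v_M$ in random order, with ties broken at random. Pass to a subsequence along which their Gram matrix converges to some $R$. Put $i$ and $j$ in the same cluster if $R_{ij}=1$. Writing $\varepsilon$ for the noise in $X_*$, the central limit theorem gives $(\ip{v_j}{\varepsilon})_j\Rightarrow\Ncal(0,R)$. This settles comparisons between clusters.

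Suppose $i$ is the observed index, and $j$ is in its cluster with $v_j\ne v_i$. Their comparison is decided by the sign of
\[
\ip{v_i-v_j}{\varepsilon}/|v_i-v_j|+\lambda|v_i-v_j|/2 .
\]
The second term tends to zero. The first is a standardized signed sum of noise variables, and puts vanishing mass near zero: use the central limit theorem if the number of terms diverges, and the absence of atoms if it stays bounded. So the second term can be dropped.

The order within clusters then does not depend on $i$. It involves only $o(n)$ noise variables, so it is asymptotically independent of $(\ip{v_j}{\varepsilon})_j$. Averaging over $i$ within a cluster amounts to random tie-breaking. The power therefore converges to its value in the Gaussian experiment \eqref{eq:channel} with Gram matrix $R$. The proof of Theorem~\ref{thm:exact}(a) bounds this value for every correlation matrix.
\end{proof}

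\subsection{Proof of Theorem~\ref{thm:exact}}\label{sec:proof2}

For an $N\times N$ correlation matrix $R$, let $\beta_\lambda(R)$ be the power in \eqref{eq:channel} for $N$ equally weighted unit vectors with Gram matrix $R$, with random tie-breaking. By \eqref{eq:tilt},
\begin{equation}\label{eq:topk}
\beta_\lambda(R)=\frac1N\,\E\big[\text{sum of the $k$ largest of }L(s(Y_1)),\dots,L(s(Y_N))\big],\quad Y\sim\Ncal(0,R).
\end{equation}
For $R=I+D$, write $\Lambda=\|R\|_{\mathrm{op}}\le1+\fro D$, and define
\[
K(D)=\begin{cases}\fro D+\fro D^2+\Lambda^{1/2}|D\one|+|\one^\top D\one|&\text{(one-sided)},\\ \fro D+\fro D^2&\text{(two-sided)}.\end{cases}
\]

\begin{theorem}\label{thm:compare}
Let $\alpha=k/N$, and let $I+D$ be a correlation matrix, possibly singular, with $\fro D^2\le N$. In the one-sided case, assume also that $\one^\top D\one\le N$. Then, for all large $N$,
\[
\Big|N^2\big(\beta_\lambda(I)-\beta_\lambda(I+D)\big)-\theta\sum_{i\ne j}f(D_{ij})\Big|\le CN^{-1/100}K(D).
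\]
\end{theorem}

We prove this in Section~\ref{sec:proof3}, and now deduce Theorem~\ref{thm:exact}.

\paragraph{Reduction to the identity matrix.} Given the multiset $\{\sigma_0,\dots,\sigma_M\}$, the permutation $\sigma_0$ is a uniform draw from it. The conditional power is thus at most $\beta_\lambda(R)$, where $R$ is the Gram matrix of the relabelings, with equality when there are no ties.

In the two-sided case, put $D=R-I$, $\lambda'=\lambda$ and $\kappa=\fro D^2$. In the one-sided case, put
\[
I+D=\Big(1-\frac1N\Big)R+\frac{\one\one^\top}N,\qquad\lambda'=\lambda\sqrt{1+1/M},\qquad\kappa=\fro D^2+\one^\top D\one .
\]
Given the observed index $i$, the one-sided statistics have law $\Ncal(\lambda Re_i,R)$. Passing to $(\lambda',I+D)$ multiplies them by $\sqrt{1-1/N}$ and adds a common random variable, which does not change their order. So $\beta_\lambda(R)=\beta_{\lambda'}(I+D)$ in both cases. Moreover, $D=0$ exactly for the claimed optimum, and $\beta_{\lambda'}(I)=b_{N,k}(\lambda')$. Dropping the subscript $\lambda'$, we must show that $\beta(I+D)<\beta(I)$ when $D\ne0$.

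In the one-sided case, $B=I+D-\one\one^\top/N$ satisfies $0\preceq B\preceq\Lambda I$ and $B\one=D\one$. Therefore
\begin{equation}\label{eq:rows}
\one^\top D\one\ge0,\qquad|D\one|^2\le\Lambda\,\one^\top D\one .
\end{equation}
By \eqref{eq:tangent} and \eqref{eq:rows}, in both cases
\begin{equation}\label{eq:coercive}
\sum_{i\ne j}f(D_{ij})\ge c\kappa,\qquad K(D)\le C(\kappa+\sqrt\kappa).
\end{equation}

Suppose that $D\ne0$ and $\beta(I+D)\ge\beta(I)$. The values of $V$ for $I$ and $I+D$ are $f(1)/N$ and $f(1)/N+N^{-2}\sum_{i\ne j}f(D_{ij})$. Theorem~\ref{thm:formula} and \eqref{eq:coercive} force $\kappa=o(N)$, so Theorem~\ref{thm:compare} applies. If $\fro D\ge1/10$, then $K(D)\le C\kappa$, and
\[
N^2\big(\beta(I)-\beta(I+D)\big)\ge(c-CN^{-1/100})\kappa>0
\]
for large $N$. This is a contradiction.

\paragraph{Small perturbations.} It remains to treat $D=x_0D_0$ with $\fro{D_0}=1/10$ and $0<x_0<1$. Define
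\[
e(x)=N^2\big(\beta(I)-\beta(I+xD_0)\big)-\theta\sum_{i\ne j}f\big(x(D_0)_{ij}\big).
\]
The likelihood ratio of $\Ncal(0,I+xD_0)$ to $\Ncal(0,I)$ has Hermite expansion $\sum_mx^mH_m$, where $H_m$ has degree $2m$ and
\[
\sum_mx^{2m}\|H_m\|_2^2=\det(I-x^2D_0^2)^{-1/2}.
\]
Taking $x=2$ gives $\|H_m\|_2\le C2^{-m}$. In \eqref{eq:topk}, the sum divided by $N$ has bounded $L^2$ norm. So the $m$th Taylor coefficient of $e$ is $O(N^22^{-m})$, and truncating the series at a degree $d=O(\log N)$ changes $e$, $e'$ and $e''$ by at most $1/N$ on $[0,1]$.

Theorem~\ref{thm:compare} gives $|e|\le CN^{-1/100}K(D_0)$ on $[0,1]$. By Markov's inequality for polynomials, differentiating a polynomial of degree $d$ multiplies its supremum norm on $[0,1]$ by at most $2d^2$. Hence
\begin{equation}\label{eq:markov}
\sup_{[0,1]}\big(|e'|+|e''|\big)\le\epsilon_NK(D_0),\qquad\epsilon_N=CN^{-1/100}\log^4N .
\end{equation}
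This holds for every symmetric $D_0$ with zero diagonal and $\fro{D_0}=1/10$.

Now $e(0)=0$, and $e'(0)$ is linear in $D_0$. In the two-sided case, $e'(0)=0$ by symmetry under sign changes of the coordinates. In the one-sided case, symmetry under their permutations gives $e'(0)=\eta_N\one^\top D_0\one$, with $\eta_N$ independent of $D_0$. Applying \eqref{eq:markov} to the positive multiple of $\one\one^\top-I$, for which $K(D_0)\le C\,\one^\top D_0\one$, shows that $|\eta_N|\le C\epsilon_N$.

Finally, $x_0^2K(D_0)\le C\kappa$, using \eqref{eq:rows} in the one-sided case. Taylor's theorem gives $|e(x_0)|\le C\epsilon_N\kappa$. By \eqref{eq:coercive} we again get $\beta(I)>\beta(I+D)$ for large $N$. This proves (a) and (b).

\paragraph{Above the threshold.} By \eqref{eq:threshold}, there is a rational $r\in(0,1)$ with $f_0(-r)\le-c$ throughout the range in (c). Group the $N$ rows into pairs, and build a sign matrix from two families of columns. The first consists of all sign vectors with sum zero. The second consists of all sign vectors with opposite entries on each pair. Repeat the families so that the second makes up a fraction $r$ of the columns.

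All row sums and column sums vanish. The normalized inner product of two distinct rows is $-r+O(1/N)$ within a pair and $O(1/N)$ otherwise. By \eqref{eq:Vsplit}, this design has $NV=f_0(1)+f_0(-r)+o(1)$, whereas a simplex has $NV=f_0(1)+o(1)$. There are no ties, so Theorem~\ref{thm:formula} proves (c).\qed

\subsection{Proof of Theorem~\ref{thm:compare}}\label{sec:proof3}

We interpolate between the two covariance matrices, and write the derivative as a quadratic form multiplied by the indicator of a gap between order statistics. Two lemmas control these factors. In both, $Y\sim\Ncal(0,R)$ with $R=I+D$.

For a variable $g=g(Y_1,\zeta)$, with $\zeta$ independent of $Y$, write $\|g\|_*=\sup_y(\E g(y,\zeta)^2)^{1/2}$. It is essential that the bound in the first lemma involves no derivatives.

\begin{lemma}\label{lem:quad}
Let $g_i=g(Y_i,\zeta_i)$ and $h_i=h(Y_i,\zeta_i)$, where the $\zeta_i$ are i.i.d.\ and independent of $Y$. Suppose that $a(y)=\E g(y,\zeta)$ and $b(y)=\E h(y,\zeta)$ are smooth with bounded first derivatives. In the two-sided case, suppose also that they are odd. Then
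\[
\Big\|\sum_{i\ne j}D_{ij}g_ih_j\Big\|_2\le CK(D)\,B,\qquad B=\|g\|_*\|h\|_2+\|g\|_2\|h\|_* .
\]
\end{lemma}

\begin{proof}
Write $K=K(D)$, $a_i=a(Y_i)$ and $b_i=b(Y_i)$, with means $\bar a$ and $\bar b$. These means vanish in the two-sided case. By the Schur product theorem, every entrywise power of $R$ is at most $\Lambda I$. The Hermite expansion then shows that the covariance matrix of $\mathbf b=(b_i)$ is at most $\Lambda\|b\|_2^2I$. So for any matrix $F$,
\begin{equation}\label{eq:linear}
\E|F\mathbf b|^2\le\bar b^2|F\one|^2+\Lambda\|b\|_2^2\fro F^2,
\end{equation}
and likewise for $\mathbf a=(a_i)$.

Write $g_i=a_i+g_i^\circ$ and $h_i=b_i+h_i^\circ$. Given $Y$, the pairs $(g_i^\circ,h_i^\circ)$ are independent and centered. Hence $\sum D_{ij}g_i^\circ h_j^\circ$ has second moment at most $2B^2\fro D^2$. Also, $\sum D_{ij}g_i^\circ b_j$ has second moment at most $\|g\|_*^2\,\E|D\mathbf b|^2\le CK^2B^2$, and the other mixed term is similar. It remains to bound $\sum D_{ij}a_ib_j$.

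At most $4\fro D^2$ entries have $|D_{ij}|>1/2$. Since $\|a_ib_j\|_2\le B$, they contribute at most $4\fro D^2B$. Let $F$ be $D$ with these entries set to zero, and let $Q=\sum F_{ij}a_ib_j$. Put $r_i=\sum_jD_{ij}^2\le(R^2)_{ii}\le\Lambda$. Then
\begin{equation}\label{eq:ri}
\sum_ir_i^2\le\Lambda\fro D^2,\qquad|((D-F)\one)_i|\le2r_i .
\end{equation}
Since $|\E a_ib_j-\bar a\bar b|\le|D_{ij}|\,\|a\|_2\|b\|_2$ for $i\neq j$, we obtain $|\E Q|\le CKB$.

For the variance, write $Y_i=\ip{v_i}{G}$ with $G$ standard Gaussian. If $\psi(G)$ has Hermite components $\psi_d$ of degree $d$, put $\|\psi\|_-^2=\sum_d\|\psi_d\|_2^2/(d+1)$. Then $\Var\psi=\sum_l\|\partial_l\psi\|_-^2$ in any orthonormal coordinates. In particular, $\|\partial_e\psi\|_-\le\|\psi\|_2$ for every unit vector $e$. We have
\[
\nabla Q=\sum_iv_i(U_i+U_i'),\qquad U_i=a'(Y_i)(F\mathbf b)_i,\quad U_i'=b'(Y_i)(F\mathbf a)_i,
\]
and so $\Var Q\le\Lambda\sum_i\|U_i+U_i'\|_-^2$. The product rule gives
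\[
U_i=\partial_{v_i}\big(a_i(F\mathbf b)_i\big)-\sum_jF_{ij}^2\,a_i\,b'(Y_j).
\]
When $F_{ij}\ne0$, let $e$ be the unit vector in the direction of $v_j-F_{ij}v_i$, which is orthogonal to $v_i$. Then $a_ib'(Y_j)=(1-F_{ij}^2)^{-1/2}\partial_e(a_ib_j)$. As $|F_{ij}|\le1/2$, it follows that
\[
\|U_i\|_-\le\|g\|_*\|(F\mathbf b)_i\|_2+2Br_i .
\]
The same argument applies to $U_i'$. Now \eqref{eq:linear} and \eqref{eq:ri} give
\[
\Var Q\le CB^2\big(\Lambda^2\fro D^2+\Lambda|D\one|^2\big),
\]
with the last term absent in the two-sided case. This is at most $CK^2B^2$.
\end{proof}

Say that an event has \emph{overwhelming probability} if its complement has probability $O(N^{-a})$ for every $a$, uniformly in the parameters. Let $A_1,\dots,A_N$ be independent Bernoulli$(1/2)$ variables, independent of everything else.

\begin{lemma}\label{lem:conc}
Suppose $\fro D^2\le N$.
\begin{enumerate}
\item[(i)] For measurable $\psi:\R\to[0,1]$ and $x>0$,
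\[
\PP{\Big|\frac1N\sum_i\psi(Y_i)-\E\psi(Y_1)\Big|\ge x}\le2e^{-x^2\sqrt N}.
\]
\item[(ii)] Fix a bounded interval. With overwhelming probability, each of its subintervals $J$ of length $|J|\ge(\log N)^2/N$ contains at least $cN|J|$ of the points $Y_i$ with $A_i=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use the Gaussian H\"older inequality of \citet[Theorem 1]{chen2015}: if a centered Gaussian vector $Y'$ has covariance $\Sigma\preceq r\operatorname{diag}(\Sigma)$, then
\[
\E\prod_i\psi_i(Y_i')\le\prod_i\big(\E\psi_i(Y_i')^r\big)^{1/r}\qquad\text{for all measurable }\psi_i\ge0 .
\]
Taking $r=\Lambda\le2\sqrt N$ and applying Hoeffding's lemma proves (i).

For (ii), write $Y=Y^0+Y^1$ with independent Gaussian summands of covariances $R_0=R-R_1$ and $R_1=(R-2I)_+$. Then $R_0\preceq2I$. Since $(x-1)_+\le x^2/4$, we have $\operatorname{tr}R_1\le\fro D^2/4\le N/4$. Gaussian concentration gives $|Y^1|^2\le N$ outside an event of probability $e^{-N/(8\Lambda)}$. In that case, at least $N/4$ indices satisfy both $(R_0)_{ii}\ge1/2$ and $|Y_i^1|\le2$.

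Condition on $Y^1$. For these indices, $Y_i$ falls in $J$ with probability at least $c|J|$, and the H\"older inequality applies to $Y^0$ with $r=4$. Thus the count $\nu_J$ in (ii) satisfies $\E[e^{-\nu_J}\mid Y^1]\le e^{-cN|J|}$. Markov's inequality and a union bound over a grid of intervals of length $(\log N)^2/(3N)$ complete the proof.
\end{proof}

We turn to the theorem. Write $K=K(D)$, and let $\lesssim$ hide a factor $C(\log N)^C$.

\paragraph{Step 1: the derivative.} For $0\le t<1$, put $\tau=1-t$ and $m_i=\sqrt t\,Y_i$. With new independent standard normals $\xi_i$, let
\[
Z_i=s(m_i+\sqrt\tau\,\xi_i),\qquad\nu(u)=\#\{i:Z_i>u\}.
\]
The vector $(m_i+\sqrt\tau\,\xi_i)$ has covariance $I+tD$, so Lemma~\ref{lem:conc} applies to it as well. Let $p_i(u)=\PP{Z_i>u\mid Y}$, and let $d_i(u)$ be its derivative in $m_i$.

The second difference of $x\mapsto|x-k|$ on the integers equals $2$ at $k$ and vanishes elsewhere. The Gaussian interpolation formula \citep{plackett1954,slepian1962} therefore gives
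\begin{equation}\label{eq:plackett}
\frac d{dt}\E|\nu(u)-k|=\sum_{i\ne j}D_{ij}\,\E\Big[d_i(u)\,d_j(u)\,\PP{\nu_{ij}(u)=k-1\mid Y}\Big],
\end{equation}
where $\nu_{ij}$ is the count without the indices $i$ and $j$. To remove the dependence of the last factor on $i$ and $j$, define
\[
g_i(u)=\frac{2A_i\xi_i}{\sqrt\tau}\,\One{s(m_i+\sqrt\tau\,\xi_i)>u\ge s(m_i-\sqrt\tau\,\xi_i)},
\]
and define $h_i(u)$ in the same way with $-\xi_i$ in place of $\xi_i$. We have $d_i(u)=\tau^{-1/2}\E[\xi_i\One{Z_i>u}\mid Y]$. In this expectation, the event that both $s(m_i\pm\sqrt\tau\,\xi_i)$ exceed $u$ contributes zero, by symmetry. So $g_i(u)$ and $h_i(u)$ both have conditional mean $d_i(u)$.

Also, $g_i(u)h_j(u)\ne0$ implies $Z_i>u\ge Z_j$, and hence $\nu(u)=\nu_{ij}(u)+1$. Thus \eqref{eq:plackett} equals
\[
\E\big[Q_u\One{\nu(u)=k}\big],\qquad\text{where}\quad Q_u=\sum_{i\ne j}D_{ij}\,g_i(u)h_j(u).
\]
Now $\min\{\nu,k\}=(\nu+k-|\nu-k|)/2$, and $\E\nu(u)$ does not depend on $t$. So \eqref{eq:topk} gives
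\begin{equation}\label{eq:J}
N^2\big(\beta(I)-\beta(R)\big)=\frac12\int_0^1J(t)\,dt,\qquad J(t)=N\int\E\big[Q_u\One{\nu(u)=k}\big]\,dL(u).
\end{equation}
The bounds below justify the exchange of integrals. The interpolation formula in two dimensions also gives
\begin{equation}\label{eq:meanQ}
\int_0^1\E Q_z\,dt=\sum_{i\ne j}f(D_{ij}).
\end{equation}
We must therefore compare $J(t)$ with $2\theta\,\E Q_z$.

\paragraph{Step 2: the quadratic form.} Clearly $\|g(u)\|_*\le C\tau^{-1/2}$. If $g_i(u)\ne0$, then $|s(m_i)-u|\le\sqrt\tau|\xi_i|$. For $t\ge1/2$ the variable $s(m_i)$ has a bounded density, so $\|g(u)\|_2\le C\tau^{-1/4}$. For $t<1/2$ this bound is immediate.

Given $Y$, the set of $\xi_i$ on which $g_i(u)\ne g_i(z)$ has Lebesgue measure at most $C|u-z|/\sqrt\tau$. Hence $\|g(u)-g(z)\|_*\le C\tau^{-3/4}|u-z|^{1/2}$. The same bounds hold for $h$, and $d_i(u)$ is odd in $Y_i$ in the two-sided case. Lemma~\ref{lem:quad} yields
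\begin{equation}\label{eq:Q}
\|Q_u\|_2\le CK\tau^{-3/4},\qquad\|Q_u-Q_z\|_2\le CK\tau^{-5/4}|u-z|^{1/2}.
\end{equation}

\paragraph{Step 3: a bound for every $t$.} Let $Z_{(1)}>\dots>Z_{(N)}$ be the order statistics, so that $\nu(u)=k$ exactly when $Z_{(k+1)}\le u<Z_{(k)}$. Put
\[
W=[z-N^{-1/5},\,z+N^{-1/5}],\qquad\ell=\lfloor N^{1/10}\rfloor,\qquad\omega(u)=1+N(u-z)^2 .
\]
By Lemma~\ref{lem:conc}(i), $Z_{(k)},\dots,Z_{(k+\ell)}$ lie in $W$ with overwhelming probability. Also, $\PP{\nu(u)=k}\le Np(u)$ and $\int p^{1/4}\,dL<\infty$. By Cauchy--Schwarz and \eqref{eq:Q}, the range $u\notin W$ contributes $O(K\tau^{-3/4}/N)$ to $J(t)$. We discard it from now on.

The hypotheses on $D$ and the Hermite expansion give $\Var\nu(u)\le2N$. Chebyshev's inequality then gives $\PP{|Z_{(k)}-z|>x}\le C/(Nx^2)$ for $0<x\le N^{-1/5}$, so that $\E[\omega(Z_{(k)})\One{Z_{(k)}\in W}]\lesssim1$. By Lemma~\ref{lem:conc}(ii), $Z_{(k)}-Z_{(k+1)}\lesssim1/N$ with overwhelming probability. Consequently,
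\begin{equation}\label{eq:gap}
\int_W\omega(u)\,\PP{\nu(u)=k}\,du\lesssim1/N .
\end{equation}

Let $\Fcal$ be generated by $Y$, the $A_i$, and those $\xi_i$ with $A_i=1$. Each $Q_u$ is $\Fcal$-measurable. Given $\Fcal$, the count $\nu(u)$ is a constant plus a sum of independent Bernoulli variables, with variance
\[
\varsigma_u^2=\sum_{i:A_i=0}p_i(u)(1-p_i(u)).
\]
If $u\in W$ and $Y_i\in[u,u+\sqrt\tau]$, then $|m_i-u|\le C\sqrt\tau$, and so $p_i(u)(1-p_i(u))\ge c$. By Lemma~\ref{lem:conc}(ii), with overwhelming probability $N\sqrt\tau\lesssim1+\varsigma_u^2$ for all $u\in W$.

The conditional characteristic function of $\nu(u)$ at $x$ has modulus at most $e^{-\varsigma_u^2(1-\cos x)}$. Put $\Psi_j(u)=\PP{\nu(u)=j\mid\Fcal}$. On the same event, Fourier inversion gives, for all $u\in W$ and all $j$,
\begin{equation}\label{eq:local}
\Psi_j(u)\lesssim(N\sqrt\tau)^{-1/2},\qquad|\Psi_{j+1}(u)-\Psi_j(u)|\lesssim(N\sqrt\tau)^{-1}.
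\end{equation}
Combining \eqref{eq:gap} and \eqref{eq:local},
\begin{equation}\label{eq:psi}
\int_W\omega(u)\,\E\Psi_k(u)^2\,du\lesssim N^{-3/2}\tau^{-1/4}.
\end{equation}
In \eqref{eq:J} we may replace $\One{\nu(u)=k}$ by $\Psi_k(u)$. Apply Cauchy--Schwarz with \eqref{eq:Q}, \eqref{eq:psi} and $\int\omega^{-1}\,du\le CN^{-1/2}$. This gives
\begin{equation}\label{eq:crude}
|J(t)|+|\E Q_z|\lesssim K\tau^{-7/8}.
\end{equation}
The bound is integrable at $\tau=0$, which is why $R$ may be singular.

\paragraph{Step 4: the main term.} Suppose now that $\tau\ge N^{-1/10}$. Since $\int_W|u-z|\,\omega(u)^{-1}\,du\lesssim1/N$, the same use of Cauchy--Schwarz lets us replace $Q_u$ by $Q_z$:
\begin{equation}\label{eq:freeze}
\big|J(t)-\E[Q_z\Gamma_k]\big|\lesssim K\tau^{-11/8}N^{-1/4},\qquad\text{where}\quad\Gamma_j=N\int_W\Psi_j(u)\,dL(u).
\end{equation}
We claim that $\|\Gamma_k-2\theta\|_2\lesssim N^{-1/20}$. As $\Gamma_j\le CN$, exceptional events can be ignored in proving this.

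By \eqref{eq:local}, $\Gamma_k$ differs from $\overline\Gamma=\ell^{-1}\sum_{j=k}^{k+\ell-1}\Gamma_j$ by an amount $\lesssim\ell|W|\tau^{-1/2}\le2N^{-1/20}$. Moreover,
\[
\overline\Gamma=\frac N\ell\,\E\Big[\int_W\One{Z_{(k+\ell)}\le u<Z_{(k)}}\,dL(u)\ \Big|\ \Fcal\Big].
\]
Given $Y$, the $Z_i$ are independent. Their densities on $W$ are bounded by $\tau^{-1/2}$ and have derivatives bounded by $\tau^{-1}$. Apply Lemma~\ref{lem:conc}(i) at the point $z$. With overwhelming probability, the average of these densities equals $|p'(z)|+O(\tau^{-1}N^{-1/5})$ throughout $W$.

Chernoff's bound and a union bound over a grid of mesh $1/N$ now show the following, with overwhelming probability: every interval $J'\subset W$ of length at most $2\ell/(N|p'(z)|)$ contains $N|p'(z)||J'|+O(\sqrt\ell\log N)$ of the $Z_i$. Hence
\[
Z_{(k)}-Z_{(k+\ell)}=\frac{\ell+O(\sqrt\ell\log N)}{N|p'(z)|}.
\]
Since $L'=L'(z)+O(N^{-1/5})$ on $W$, the claim follows.

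Together with \eqref{eq:Q} and \eqref{eq:freeze}, the claim gives
\[
|J(t)-2\theta\,\E Q_z|\lesssim K\tau^{-3/4}N^{-1/20}\qquad(\tau\ge N^{-1/10}).
\]
Integrate this bound, and use \eqref{eq:crude} for $\tau<N^{-1/10}$. We obtain
\[
\int_0^1|J(t)-2\theta\,\E Q_z|\,dt\lesssim KN^{-1/80}.
\]
By \eqref{eq:J} and \eqref{eq:meanQ}, this proves Theorem~\ref{thm:compare}.\qed

\section{Connections to the literature}

\subsection{Choosing the permutations}

Recentering at a random draw goes back to \citet{besag1989}, and to \citet{hemerik2018} for subsets of permutations. The power lost through Monte Carlo sampling has been studied since \citet{dwass1957}; see also \citet{jockel1986}.

The closest work on design is by \citet{koning2024efficient}. They observed that the inner products between transformed signal vectors affect power, and constructed subgroups with orthogonal transforms that match a Monte Carlo $z$-test. They also considered subgroups with nonpositive inner products. \citet{krieger2020} studied the effect of correlations between treatment assignments in randomization tests. Theorem~\ref{thm:exact} supplies a matching upper bound over all designs, for large budgets. Within its range, orthogonality is optimal for two-sided tests and strictly suboptimal for one-sided tests.

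\citet{kim2026} proved that two vanishing dispersion measures suffice for the local power of the $z$-test. Under Gaussian noise, they showed that otherwise the critical value fails to converge to the Gaussian one at some level. Their sufficiency result allows more general noise than Theorem~\ref{thm:formula}. In the Gaussian model, Theorem~\ref{thm:formula} gives a necessary and sufficient condition for the power itself at each level in our range, along with the rate and constant.

Finally, a simplex design uses every observation equally often in each group, as the balanced bootstrap does for resamples \citep{davison1986}. This differs from the balanced permutations shown to be invalid by \citet{southworth2009}, which are constrained only relative to the observed labeling.

\subsection{The simplex conjecture and list decoding}

Equation \eqref{eq:channel} describes a Gaussian channel with $N$ equally likely signals of equal energy. The one-sided test rejects at level $k/N$ when the transmitted signal is among the $k$ most likely ones. Its power is therefore the success probability of list decoding \citep{elias1957}.

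For $k=1$, optimality of the regular simplex is the weak simplex conjecture; see \citet{balakrishnan1961} and \citet{cover1987}. A proof of that case has been announced by \citet{mulgund2026}, and we do not use it. The passage from simplex to orthogonal signals in Section~\ref{sec:proof2} is a standard device in this literature.

Our proof applies to arbitrary unit vectors in any dimension. It shows that for large $N$, with $\lambda$ and $k/N$ in compact subsets of $(0,\infty)$ and $(0,\alpha_*)$, the regular simplex is the unique optimal code up to isometry. Part (c) shows that the conjecture does not extend to all list sizes. Similarly, the two-sided statement for $k=1$ follows from the inequality of \citet{sidak1967}, and part (b) treats $k$ proportional to $N$. Related sums of Gaussian order statistics were compared with the independent case, up to a constant factor, by \citet{litvak2018}.

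\section{Conclusion}

For a linear statistic under a Gaussian shift, the value of choosing permutations freely can be stated exactly. With a large budget $M$, the best one-sided test at a conventional level has the power of the Monte Carlo $z$-test with $\lambda^2$ multiplied by $1+1/M$. The best two-sided test has the power of the Monte Carlo $z$-test itself. Larger gains must come from something outside this setting, such as nuisance structure or permutations that depend on the data.

Our results leave three questions open. First, the value of $N_0$ from the proof is far too large for numerical use, so exact optimality for moderate budgets is not established. The formulas for the power of simplex and orthogonal designs do hold for every budget. Second, for unequal weights in \eqref{eq:Pq}, we prove optimality only up to $o(1/N)$. Third, when $N>n$ neither design exists. The upper bounds and Theorem~\ref{thm:formula} still apply there, but they do not identify the exact optimum for the given $n$.

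\end{document}
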